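# MAXIMAL BIAS IN STOCHASTIC PROGRAMMING WITH RECOURSE. LOG-CONCAVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The effect of a finite amount of contamination on the optimal solution of a convex stochastic program is bounded without assumptions of smoothness, nondegeneracy or growth. The nominal distribution is log-concave. The recourse cost is jointly convex in the decision and the random vector and Lipschitz continuous in the latter, as it is for linear recourse with random right-hand sides. The objective function is then shown to be strongly concave with respect to the standard deviation of cost differences. The modulus depends only on the Lipschitz constant and the Poincaré constant of the distribution, and it is sharp for normal distributions. If the self-standardized gross-error sensitivity $\kappa$ is finite, explicit bounds for the maximal bias follow at all contamination levels $t<1/(1+\kappa^2)$. In general, neither this range nor the order of the bounds can be improved. Further consequences are an entropy bound for the loss of optimality and, for $n$ decision variables in a compact set, an estimate from $\nu$ observations whose loss is of order $n/\nu$. A bound for contamination with a square integrable density is extended to multistage programs with independent log-concave inputs and Lipschitz cost-to-go functions.

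*Key words:* Stochastic Programming, Contamination, Maximal Bias, Gross-Error Sensitivity, Strong Concavity, Log-Concave Distribution.

The subject of this paper is the stochastic program with recourse

$$\text{maximize}\quad f(x;F)=c(x)-E_F\,\varphi(x;z)\quad\text{on the set }\mathcal X. \tag{1}$$

Here $\mathcal X\subset\mathbb R^n$ and $\mathcal Z\subset\mathbb R^l$ are nonempty closed convex sets, $c:\mathcal X\to\mathbb R$ is concave and $F$ is the distribution of $z$. All distributions considered are carried by $\mathcal Z$ and have finite means, and $|\cdot|$ is the Euclidean norm. Two assumptions will be made.

(A) The function $\varphi:\mathcal X\times\mathcal Z\to\mathbb R$ is jointly convex, and there is $L>0$ such that $|\varphi(x;z)-\varphi(x;z')|\le L|z-z'|$ for all $x,z,z'$.

(B) $F$ has a log-concave density, and $\sigma>0$ is such that, for all Lipschitz functions $g$,

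$$\operatorname{var}_F g\le\sigma^2E_F|\nabla g|^2. \tag{2}$$

A density will be called *$\sigma$-strongly log-concave* if it is a log-concave function multiplied by $\exp(-|z|^2/2\sigma^2)$. Such a density satisfies (2), see [2]. We put

$$K=\sqrt{2\pi}\,L\sigma\ \text{ in the $\sigma$-strongly log-concave case},\qquad K=4\sqrt\pi\,L\sigma\ \text{ otherwise}. \tag{3}$$

Any larger number may also be used as $K$.

The basic example of (A) is linear recourse with random right-hand sides,

$$\varphi(x;z)=\min\{q^Ty:\ Wy=z-Tx,\ y\ge0\}.$$

For complete recourse with a nonempty dual set $\Lambda=\{\lambda:W^T\lambda\le q\}$, one has $\varphi(x;z)=\max_{\lambda\in\Lambda}\lambda^T(z-Tx)$. Subtracting a linear function of $z$ from $\varphi$ affects no comparison of decisions, so $L$ can be the radius of any ball containing $\Lambda$.

Inequality (2) holds for every log-concave distribution with some $\sigma$. For a normal distribution, $\sigma^2$ is the largest eigenvalue of the covariance matrix. For independent components one can take $\sigma^2=12\max_i\operatorname{var}z_i$ [1]. In general, the largest eigenvalue multiplied by $\ln(l+1)$ and by an absolute constant suffices [13].

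The property of the recourse cost on which everything below rests is the following.

**Lemma.** *Assume* (A). *For $x_0,x_1\in\mathcal X$ and $0<s<1$, put $x_s=(1-s)x_0+sx_1$ and*

$$d(z)=\varphi(x_1;z)-\varphi(x_0;z),\qquad j(z)=\frac{(1-s)\varphi(x_0;z)+s\varphi(x_1;z)-\varphi(x_s;z)}{s(1-s)}.$$

*Then $j\ge0$ and, for all $z,z'\in\mathcal Z$,*

$$\big(d(z')-d(z)\big)^2\le4L\int_{[z,z']}j, \tag{4}$$

*where the integral is taken with respect to length on the segment.*

**Proof.** Convexity gives $j\ge0$. Identify the segment with $[0,\ell]$ and let $a_0,a_1,a_s$ be the restrictions of $\varphi(x_0;\cdot),\varphi(x_1;\cdot),\varphi(x_s;\cdot)$ to it. For $i=0,1$ and $|\theta|\le L$, let $\alpha_i(\theta)$ be the length of the interval on which $a_i'<\theta$. The functions $\alpha_i$ are nondecreasing, and

$$a_i(y)=a_i(0)-Ly+\int_{-L}^{L}(y-\alpha_i(\theta))^+\,d\theta,\qquad i=0,1.$$

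Put $\alpha_s=(1-s)\alpha_0+s\alpha_1$.

The points $(\alpha_0(\theta),\alpha_1(\theta))$ lie on a continuous curve from $(0,0)$ to $(\ell,\ell)$ that is nondecreasing in both coordinates. Given $y\in[0,\ell]$, choose a point $(y_0,y_1)$ of this curve with $(1-s)y_0+sy_1=y$. The numbers $y_0-\alpha_0(\theta)$ and $y_1-\alpha_1(\theta)$ never have opposite signs. Joint convexity therefore gives

$$a_s(y)\le(1-s)a_0(y_0)+sa_1(y_1)=(1-s)a_0(0)+sa_1(0)-Ly+\int_{-L}^{L}(y-\alpha_s(\theta))^+\,d\theta .$$

Since $\int_0^\ell(y-\alpha)^+dy=(\ell-\alpha)^2/2$ for $0\le\alpha\le\ell$, integration over $y$ yields

$$\int_0^\ell j\ \ge\ \int_{-L}^{L}\frac{(1-s)(\ell-\alpha_0)^2+s(\ell-\alpha_1)^2-(\ell-\alpha_s)^2}{2s(1-s)}\,d\theta=\frac12\int_{-L}^{L}(\alpha_0-\alpha_1)^2\,d\theta .$$

On the other hand, $d(z')-d(z)=\int_{-L}^L(\alpha_0-\alpha_1)\,d\theta$. The Cauchy–Schwarz inequality gives (4). ∎

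**Remark 1.** The function $j$ measures the saving obtained by mixing two decisions. By (4), the difference of their costs can vary from one scenario to another only if such a saving occurs on the way between the two scenarios.

Let $x^*$ be an optimal solution of (1) and let

$$r(x)=f(x^*;F)-f(x;F)$$

be the *loss of optimality* of $x\in\mathcal X$. Dupačová [8] proposed to examine the robustness of $x^*$ by means of the contaminated distributions

$$F_t=(1-t)F+tG,\qquad 0\le t\le1.$$

Under second order conditions, she computed the derivative of the optimal solution at $t=0$. For simple recourse she also obtained the influence curve and the gross-error sensitivity. The same device gives bounds for the optimal value $v(t)=\sup_{x\in\mathcal X}f(x;F_t)$, see [9]. A derivative, however, does not tell how far the solution can move at a given $t>0$. It also involves the inverse of a Hessian matrix, which may be singular or unknown.

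Later quantitative results for solutions rely on a curvature hypothesis. The Lipschitz stability theorem in [17] and the differentiability results in [7] use strong convexity of the expected recourse function. Schultz [18] derived this property from a lower bound for the density and a nondegeneracy condition on the dual set. The explicit moduli in [5] depend on such a lower bound and on the geometry of that set. The asymptotic theory likewise assumes a positive definite Hessian [3, 15]. Without such hypotheses, the general bounds are of the first order in a distance between distributions (see [16]) and of the order $\nu^{-1/2}$ for samples of size $\nu$ [19].

We shall show that, under (A) and (B), no curvature hypothesis is needed. The objective is always strongly concave, with modulus $1/K$, if decisions are compared by the standard deviation of the difference of their costs (Theorem 1). When the standardized gross-error sensitivity $\kappa$ is finite, this bounds the maximal bias over all $G$ for $t<1/(1+\kappa^2)$ (Theorem 2). It also gives quadratic bounds for absolutely continuous perturbations (Theorem 3) and sampling bounds of the order $n/\nu$ on compact sets (Theorem 4). Theorem 5 treats multistage programs with independent log-concave inputs.

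The closest earlier result known to us comes from optimal transport, whose dual problem has the form (1). Using the Brascamp–Lieb inequality, Delalande and Mérigot [6] proved a variance inequality of the type of Theorem 1 for densities bounded above and below on a compact convex set. Their constant is proportional to the oscillation of the convex functions over that set. Letrouit and Mérigot [14] treated more general source distributions, with a logarithmic loss for strongly log-concave ones. Theorem 1 covers all log-concave densities without such a loss and replaces the oscillation by $L\sigma$. Its proof combines the Lemma with the localization method [12] and with a conditioning argument taken from [13].

**Theorem 1.** *For the program* (1) *assume* (A) *and* (B).

*Then:* (a) *For all $x_0,x_1\in\mathcal X$ and $0<s<1$,*

$$f(x_s;F)\ge(1-s)f(x_0;F)+sf(x_1;F)+\frac{s(1-s)}{K}\operatorname{var}_F\{\varphi(x_1;z)-\varphi(x_0;z)\}. \tag{5}$$

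(b) *If $x^*$ is an optimal solution, then for all $x\in\mathcal X$,*

$$\operatorname{var}_F\{\varphi(x;z)-\varphi(x^*;z)\}\le K\,r(x). \tag{6}$$

(c) *For normal distributions, the factor $\sqrt{2\pi}$ in* (3) *cannot be decreased.*

**Proof.** As $c$ is concave, (a) will follow from

$$\operatorname{var}_F d\le K\,E_Fj. \tag{7}$$

We prove (7) in three steps.

*Step 1.* Let $\mu$ be a distribution on a segment in $\mathcal Z$ whose density $p$, with respect to length, is $\rho$-strongly log-concave. Let $P$ be its distribution function. We claim that at interior points of the support,

$$P(y)(1-P(y))\le\tfrac14\sqrt{2\pi}\,\rho\,p(y). \tag{8}$$

By strong log-concavity, there is a real $\eta$ such that $p(y+\rho w)\le p(y)\exp(-\eta w-w^2/2)$ for all $w$. With $\Phi$ the standard normal distribution function, integration gives

$$P(y)\le\sqrt{2\pi}\,\rho\,p(y)\,e^{\eta^2/2}\Phi(\eta),\qquad 1-P(y)\le\sqrt{2\pi}\,\rho\,p(y)\,e^{\eta^2/2}\Phi(-\eta).$$

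Adding the reciprocals, we get

$$\frac1{P(y)(1-P(y))}\ge\frac{e^{-\eta^2/2}}{\sqrt{2\pi}\,\rho\,p(y)\,\Phi(\eta)\Phi(-\eta)}.$$

The number $1-4\Phi(\eta)\Phi(-\eta)$ is the standard normal measure of the square $[-|\eta|,|\eta|]^2$. It is at least the measure $1-e^{-\eta^2/2}$ of the inscribed disc. This proves (8).

By (4), Fubini's theorem and (8),

$$\operatorname{var}_\mu d=\iint_{y<y'}(d(y')-d(y))^2\,d\mu\,d\mu\le4L\int j\,P(1-P)\,dy\le\sqrt{2\pi}\,L\rho\,E_\mu j. \tag{9}$$

*Step 2.* We extend (9) to a $\rho$-strongly log-concave density $p$ on $\mathbb R^l$. The localization lemma of [12] will be used in the following form:

*Let $g_1,g_2$ be continuous on a compact convex set $C$ with nonempty interior, and let $\int_Cg_1=0$, $\int_Cg_2>0$. Then $\int g_1\,d\mu_0=0$ and $\int g_2\,d\mu_0>0$ for some probability measure $\mu_0$ that is either a point mass in $C$ or has a log-concave density on a segment in $C$.*

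Take $C$ in the interior of the support of $p$, so that $p$ is continuous and positive on $C$. Suppose that (9) fails for the distribution $p$ conditioned on $C$, and let $m$ be the mean of $d$ under this conditional distribution. Apply the localization lemma to

$$g_1=(d-m)p,\qquad g_2=\big((d-m)^2-\sqrt{2\pi}\,L\rho\,j\big)p.$$

Let $\mu$ be the probability measure proportional to $p\,\mu_0$. Then $E_\mu d=m$ and $\operatorname{var}_\mu d>\sqrt{2\pi}L\rho E_\mu j$. For a point mass this contradicts $j\ge0$. Otherwise $\mu$ is $\rho$-strongly log-concave on a segment, and it contradicts Step 1.

Now let $C$ increase to the interior of the support. The functions $d$ and $j$ are Lipschitz, so (9) passes to the limit. This proves (7) in the strongly log-concave case.

*Step 3.* In the general case put $y=z+\rho\xi$, where $\xi$ is standard normal and independent of $z$. The conditional density of $z$ given $y$ is $\rho$-strongly log-concave. Hence $\operatorname{var}(e^Tz\mid y)\le\rho^2$ for unit vectors $e$. The function $g(y)=E(d\mid y)$ therefore satisfies

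$$\nabla g(y)=\rho^{-2}\operatorname{cov}(d,z\mid y),\qquad|\nabla g(y)|^2\le\rho^{-2}\operatorname{var}(d\mid y)\le4L^2.$$

Applying (2) to $z$ and to $\rho\xi$ in turn shows that the distribution of $y$ satisfies (2) with the constant $\sigma^2+\rho^2$. Together with Step 2, this gives

$$\operatorname{var}_Fd=E\operatorname{var}(d\mid y)+\operatorname{var}g(y)\le\Big(2+\frac{\sigma^2}{\rho^2}\Big)E\operatorname{var}(d\mid y)\le\Big(2\rho+\frac{\sigma^2}{\rho}\Big)\sqrt{2\pi}\,L\,E_Fj.$$

The choice $\rho=\sigma/\sqrt2$ proves (7).

For (b), take $x_0=x^*$ and $x_1=x$ in (5), use $f(x_s;F)\le f(x^*;F)$, divide by $s$ and let $s\to0$.

For (c), let $n=l=1$, $c=0$, $\varphi=|x-z|$, $F=N(0,\sigma^2)$, $x_0=0$ and $x_1=\varepsilon$. Then $L=1$. As $\varepsilon\to0$, we have $\operatorname{var}_Fd\sim\varepsilon^2$ and $E_Fj\sim\varepsilon^2/(\sqrt{2\pi}\,\sigma)$. ∎

**Remark 2.** Let $f(\cdot;F)$ have the Hessian $-H$ at an interior point $x$ of $\mathcal X$, and let $\nabla_x\varphi(x;z)$ exist almost surely. Put $x_0=x$ and $x_1=x+\varepsilon h$ in (5) and let $\varepsilon\to0$. Fatou's lemma gives the matrix inequality

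$$\operatorname{cov}_F\nabla_x\varphi(x;z)\ \preceq\ \tfrac12K\,H. \tag{10}$$

For linear recourse, the left-hand side is the covariance matrix of $T^T\lambda(z)$, where $\lambda(z)$ is the optimal dual price. Thus fluctuation of the prices forces curvature of the objective.

We turn to contamination by an arbitrary distribution.

**Theorem 2.** *For the program* (1) *assume:*

(i) (A) *and* (B) *hold and $x^*$ is an optimal solution.*

(ii) *There is a measurable map $\psi:\mathcal Z\to\mathbb R^n$, with mean $\bar\psi$ and finite covariance matrix $\Sigma$ under $F$, such that for all $x\in\mathcal X$ and $z\in\mathcal Z$,*

$$\varphi(x;z)-\varphi(x^*;z)\ge\psi(z)^T(x-x^*),\qquad c(x)-c(x^*)\le\bar\psi^T(x-x^*).$$

(iii) *There is $0\le\kappa<\infty$ such that, with $\|h\|_\Sigma=(h^T\Sigma h)^{1/2}$,*

$$|h^T(\psi(z)-\bar\psi)|\le\kappa\|h\|_\Sigma\quad\text{for all }z\in\mathcal Z,\ h\in\mathcal X-x^*.$$

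*Put $t^*=1/(1+\kappa^2)$.*

*Then:* (a) *Every $x\in\mathcal X$ satisfies*

$$\|x-x^*\|_\Sigma\le\sqrt{Kr(x)}+\kappa\,r(x). \tag{11}$$

(b) *Let $0\le t<t^*$ and let $G$ be arbitrary. Every $x\in\mathcal X$ with $f(x;F_t)\ge f(x^*;F_t)$, in particular every optimal solution for $F_t$, satisfies*

$$\|x-x^*\|_\Sigma\le\frac{K\kappa\,t(1-t)}{(1-t/t^*)^2},\qquad r(x)\le\frac{K\kappa^2t^2}{(1-t/t^*)^2}. \tag{12}$$

(c) *For the same $t$ and $G$, the linear contamination bound $f(x^*;F_t)$ has the error*

$$0\le v(t)-f(x^*;F_t)\le\frac{K\kappa^2t^2}{4(1-t/t^*)}. \tag{13}$$

**Proof.** Fix $x\in\mathcal X$ and write $h=x-x^*$, $w=\|h\|_\Sigma$, $r=r(x)$. Decompose

$$d(z):=\varphi(x;z)-\varphi(x^*;z)=h^T\bar\psi+a(z)+R(z),\qquad a(z)=h^T(\psi(z)-\bar\psi).$$

We have $E_Fa=0$ and $E_Fa^2=w^2$, and $|a|\le\kappa w$ on $\mathcal Z$ by (iii). By (ii), $R\ge0$ on $\mathcal Z$ and

$$E_FR=E_Fd-h^T\bar\psi\le E_Fd-c(x)+c(x^*)=r.$$

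Using (6), we obtain

$$w^2=\operatorname{cov}_F(a,d)-E_F(aR)\le w\sqrt{Kr}+\kappa wr,$$

which proves (a).

For any $G$,

$$E_Fd-E_Gd=E_FR-E_G(a+R)\le r+\kappa w.$$

Consequently, by (11),

$$f(x;F_t)-f(x^*;F_t)=-r+t(E_Fd-E_Gd)\le-(1-t/t^*)\,r+t\kappa\sqrt{Kr}. \tag{14}$$

Maximizing the right-hand side over $r\ge0$ gives (13). If the left-hand side of (14) is nonnegative, then $\sqrt r\le\sqrt K\kappa t/(1-t/t^*)$. This is the second inequality in (12), and substitution into (11) gives the first. ∎

**Remark 3.** Assumption (ii) is the first order optimality condition. For complete linear recourse it holds with $\psi(z)=-T^T\lambda(z)$, where $\lambda(z)$ is a measurable choice of the optimal dual price at $x^*$.

If $\mathcal X=\mathbb R^n$ and $\Sigma$ is nonsingular, the least constant in (iii) is given by

$$\kappa^2=\sup_z\,(\psi(z)-\bar\psi)^T\Sigma^{-1}(\psi(z)-\bar\psi).$$

In the smooth unconstrained case of [8], the influence curve is $-H^{-1}(\psi(z)-\bar\psi)$. Then $\kappa$ is its supremum in the norm defined by the inverse of the asymptotic covariance matrix $H^{-1}\Sigma H^{-1}$. This is the self-standardized gross-error sensitivity of [11].

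Theorem 2 thus turns an infinitesimal characteristic into a bound at finite $t$. Apart from $K$, it involves only the dual prices of the nominal program. For nonsingular $\Sigma$ it shows in particular that the optimal solutions stay bounded, uniformly in $G$, at every level $t<t^*$.

**Example 1.** In the simple recourse problem of [8], $\varphi(x;z)=\sum_iq_i(a_i^Tx-z_i)^+$ with $q_i>0$. Let the $z_i$ be independent with log-concave densities, and let $p_i=P_F(z_i<a_i^Tx^*)\in(0,1)$. Then

$$\psi(z)=\sum_iq_i\,1\{z_i<a_i^Tx^*\}\,a_i,\qquad\Sigma=\sum_iq_i^2p_i(1-p_i)\,a_ia_i^T.$$

By the Cauchy–Schwarz inequality, and after rescaling the $z_i$ to unit variance, Theorem 2 applies with

$$\kappa^2=\sum_i\max\Big\{\frac{p_i}{1-p_i},\frac{1-p_i}{p_i}\Big\},\qquad K=4\Big(3\pi\sum_iq_i^2\operatorname{var}z_i\Big)^{1/2}.$$

No rank condition on the vectors $a_i$ and no strict complementarity are required.

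**Example 2.** We show that Theorem 2 is sharp in every dimension. Let $z_0,\dots,z_n$ be independent with the distribution function $\exp(-e^{-y})$. Let $\mathcal X=\mathbb R^n$ and

$$c(x)=-\frac1{n+1}\sum_{i=1}^nx_i,\qquad\varphi(x;z)=\max\{z_0,\ z_1-x_1,\dots,z_n-x_n\}.$$

One can take $L=1$ and $\sigma^2=2\pi^2$, so $K$ does not depend on $n$. The index $i\ge1$ gives the maximum with probability $p_i(x)=e^{-x_i}/(1+\sum_ke^{-x_k})$, and

$$E_F\varphi(x;z)=\text{const}+\ln\Big(1+\sum_ke^{-x_k}\Big).$$

Hence $x^*=0$ and $H=\Sigma=\operatorname{diag}(p)-pp^T$. So (10) is attained, up to an absolute factor, in all directions at once. The vector $\psi$ takes $n+1$ affinely independent and equally likely values, which gives $\kappa^2=n$ and $t^*=1/(n+1)$.

Let $G$ be concentrated at a point $u$ with $u_1$ large and the other coordinates zero. On a bounded set of decisions, the optimality conditions for $F_t$ then read

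$$(1-t)p_1(x)+t=\frac1{n+1},\qquad(1-t)p_i(x)=\frac1{n+1},\quad 2\le i\le n.$$

For $t<t^*$, the solution is $x=(-\ln(1-t/t^*),0,\dots,0)$. It satisfies

$$\|x\|_\Sigma=\frac{\sqrt n}{n+1}\,x_1\ge\kappa t,\qquad r(x)=\frac{x_1}{n+1}+\ln(1-t)\ge\tfrac12\kappa^2t^2.$$

For $t\le t^*/2$, both bounds in (12) are therefore attained up to absolute factors. For $t^*\le t<1$, the first condition has no solution, so the optimal solutions leave every bounded set as $u_1\to\infty$.

The numerical constant in (13) is sharp as well. In the example used for Theorem 1(c) we have $\kappa=1$, and contamination at any point $u>0$ gives $v(t)-f(0;F_t)\sim Kt^2/4$ as $t\to0$.

The constant $\kappa$ is large when gross errors can produce prices that are very unlikely under $F$. It is not needed if the contaminating distribution has a density with respect to $F$. Put

$$\chi^2(G|F)=\operatorname{var}_F\frac{dG}{dF},\qquad I(G|F)=E_G\ln\frac{dG}{dF}.$$

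Let

$$e(x;z)=c(x^*)-\varphi(x^*;z)-c(x)+\varphi(x;z)$$

be the excess cost of $x$ in the scenario $z$, so that $E_Fe(x;z)=r(x)$.

**Theorem 3.** *Assume* (A) *and* (B), *and let $x^*$ be an optimal solution of* (1).

*Then:* (a) *If $\chi^2(G|F)<\infty$ and $0\le t\le1$, every $x\in\mathcal X$ with $f(x;F_t)\ge f(x^*;F_t)$ satisfies $r(x)\le Kt^2\chi^2(G|F)$. Moreover,*

$$0\le v(t)-f(x^*;F_t)\le\tfrac14Kt^2\chi^2(G|F).$$

(b) *With $\gamma=1/(4K)$, every $x\in\mathcal X$ satisfies*

$$E_F\exp\{\pm\gamma(e(x;z)-r(x))\}\le\exp\{\gamma r(x)/2\}. \tag{15}$$

(c) *If $I(G|F)<\infty$, every $x\in\mathcal X$ with $f(x;G)\ge f(x^*;G)$ satisfies*

$$r(x)\le8K\,I(G|F).$$

**Proof.** Let $d=\varphi(x;\cdot)-\varphi(x^*;\cdot)$ and $r=r(x)$. By the Cauchy–Schwarz inequality and (6),

$$f(x;F_t)-f(x^*;F_t)=-r+t(E_Fd-E_Gd)\le-r+t\sqrt{Kr\,\chi^2(G|F)}.$$

Both assertions of (a) follow as they did from (14).

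For (b), let $g$ be bounded and $2L$-Lipschitz with $E_Fg=0$. With norms in $L^2(F)$, put

$$b=\gamma\|g\|,\qquad N=\|\exp(\gamma g)-1\|,\qquad\omega=\exp(\gamma g)-1-\gamma g\ge0.$$

Since $K\ge2L\sigma$, inequality (2) gives $b\le2L\sigma\gamma\le1/4$ and $(\operatorname{var}_F\omega)^{1/2}\le2L\sigma\gamma N\le N/4$. The elementary inequality $\exp(y)-1-y\le y(\exp(y)-1)$ gives $E_F\omega\le bN\le N/4$. Hence $N\le b+\|\omega\|\le b+N/2$, so $N\le2b$ and

$$E_F\exp(\gamma g)=1+E_F\omega\le1+2\gamma^2\operatorname{var}_Fg.$$

Truncation, centring and Fatou's lemma remove the assumption that $g$ is bounded. Take $g=\pm(e(x;\cdot)-r)$. By (6), $2\gamma^2\operatorname{var}_Fg\le\gamma r/2$, which proves (15).

For (c), apply the entropy inequality $E_Gg\le I(G|F)+\ln E_F\exp(g)$ to $g=-\gamma e(x;\cdot)$. Its left-hand side is nonnegative, and by (15) its right-hand side is at most $I(G|F)-\gamma r/2$. ∎

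In statistical learning, (6) and (15) are known as forms of the Bernstein condition and of the central condition. They are usually imposed as hypotheses in order to obtain rates faster than $\nu^{-1/2}$, see [10]. Here they are consequences of (A) and (B). The next theorem draws the statistical conclusions by established methods; part (a) uses Catoni's idea of localization [4].

**Theorem 4.** *Assume:*

(i) (A) *and* (B) *hold, $\mathcal X$ is compact and $x^*$ is an optimal solution of* (1).

(ii) *$\hat F_\nu$ is the empirical distribution of $\nu$ independent observations from $F$, and $0<\alpha<1$.*

*Then:* (a) *Let $\bar x_\nu$ be the mean of the distribution on $\mathcal X$ whose density, with respect to Lebesgue measure on the affine hull of $\mathcal X$, is proportional to $\exp\{\nu f(x;\hat F_\nu)/(4K)\}$. With probability at least $1-\alpha$,*

$$r(\bar x_\nu)\le34K\,\frac{n+\ln(1/\alpha)}{\nu}. \tag{16}$$

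(b) *Suppose in addition that $\mathcal X$ lies in a ball of radius $D$ and that $c-\varphi(\cdot;z)$ is $M$-Lipschitz for all $z$, with $M>0$. Put*

$$\varepsilon_\nu=\frac K\nu\Big[n+4n\ln\Big(1+\frac{3MD\nu}{Kn}\Big)+4\ln\frac1\alpha\Big].$$

*On an event of probability at least $1-\alpha$, every optimal solution $x$ for $\hat F_\nu$ satisfies $r(x)\le2\varepsilon_\nu$.*

(c) *Suppose further that* (ii) *and* (iii) *of Theorem 2 hold, that $0\le t<1$, and that $\tau=t/(1-t)$ satisfies $\tau\kappa^2\le1/4$. On the same event, for all $G$ simultaneously, every optimal solution $x$ for $(1-t)\hat F_\nu+tG$ satisfies*

$$r(x)\le8\varepsilon_\nu+16K\kappa^2\tau^2.$$

**Proof.** Put $\beta=\nu/(4K)$ and $\hat r(x)=f(x^*;\hat F_\nu)-f(x;\hat F_\nu)$. By (15) and independence,

$$E\exp(-\beta\hat r(x))\le\exp(-\beta r(x)/2),\qquad E\exp(\beta\hat r(x))\le\exp(3\beta r(x)/2). \tag{17}$$

(a) Let $Z(b)=\int_{\mathcal X}\exp(-br(x))\,dx$. The function $r$ is convex and nonnegative, and $r(x^*)=0$. The substitution $x\mapsto x^*+(x-x^*)/8$ therefore gives $Z(\beta/4)\le8^nZ(2\beta)$. Define

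$$A_0=\int_{\mathcal X}\exp(-\beta\hat r),\qquad A_1=\int_{\mathcal X}\exp(-\beta\hat r+\beta r/4),\qquad A_2=\int_{\mathcal X}\exp(\beta\hat r-4\beta r).$$

Jensen's inequality gives $\exp(\beta r(\bar x_\nu)/4)\le A_1/A_0$, and the Cauchy–Schwarz inequality gives $Z(2\beta)^2\le A_0A_2$. By (17), $EA_1\le Z(\beta/4)$ and $EA_2\le Z(2\beta)$. Hence

$$E\exp(\beta r(\bar x_\nu)/8)\le\frac{E\sqrt{A_1A_2}}{Z(2\beta)}\le\Big(\frac{Z(\beta/4)}{Z(2\beta)}\Big)^{1/2}\le8^{n/2}.$$

Markov's inequality and $16\ln8<34$ give (16).

(b) Put $\eta=2Kn/(3M\nu)$ and choose an $\eta$-net in $\mathcal X$ with $N\le(1+2D/\eta)^n$ points. By (17) and Markov's inequality, with probability at least $1-\alpha$ we have $\hat r\ge r/2-\beta^{-1}\ln(N/\alpha)$ at all points of the net. Both $\hat r$ and $r$ are $M$-Lipschitz and $3M\eta/2=Kn/\nu$, so on this event

$$\hat r(x)\ge\tfrac12r(x)-\varepsilon_\nu\quad\text{for all }x\in\mathcal X. \tag{18}$$

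An optimal solution for $\hat F_\nu$ has $\hat r(x)\le0$, which proves (b).

(c) Assumptions (ii) and (iii) of Theorem 2 give $e(x;z)\ge-\kappa\|x-x^*\|_\Sigma$ for all $z$. An optimal solution for $(1-t)\hat F_\nu+tG$ therefore has $\hat r(x)\le\tau\kappa\|x-x^*\|_\Sigma$. By (18) and (11), with $r=r(x)$,

$$\tfrac12r-\varepsilon_\nu\le\tau\kappa\sqrt{Kr}+\tfrac14r\le2K\tau^2\kappa^2+\tfrac38r.$$

This proves (c). ∎

The bound (16) does not involve the size of $\mathcal X$. For the sample solution itself, the order $n/\nu$ cannot be lowered. Indeed, in Example 2 we have $H=\Sigma$, and the limit theorem of [15] shows that $2\nu$ times the loss of optimality converges in law to the $\chi^2$ distribution with $n$ degrees of freedom.

Since Theorem 1 needs no regularity beyond (A), it can be applied to cost-to-go functions. Let $z=(z_1,\dots,z_S)$, where $z_k$ takes values in a closed convex set $\mathcal Z_k$. A *policy* is a sequence $x=(x_0,\dots,x_{S-1})$ in which $x_k$ is a Borel function of $z_1,\dots,z_k$ with values in a Euclidean space. The expected value of a total cost $\varphi(x;z)\in[0,\infty]$ is to be minimized. Infinite values express the constraints, and the recourse of the last stage is included in $\varphi$. For independent $z_k$, put $V_S=\varphi$ and

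$$U_k=E_{z_{k+1}}V_{k+1},\qquad V_k=\inf_{x_k}U_k,\qquad k=S-1,\dots,0.$$

Thus $U_k$ depends on $x_0,\dots,x_k$ and $z_1,\dots,z_k$, and $V_0$ is a number. We write $U_k[x]$, $V_k[x]$ and $\varphi[x]$ for the random variables obtained by substituting a policy $x$.

**Theorem 5.** *Assume:*

(i) *Under $F$, the vectors $z_k$ are independent and satisfy* (B) *with constants $\sigma_k$.*

(ii) *$\varphi$ is jointly convex and all $U_k,V_k$ are Borel functions. For $1\le k\le S$, wherever $U_{k-1}$ is finite, $V_k$ is finite and $L_k$-Lipschitz in $z_k\in\mathcal Z_k$. The constant $K_k$ is given by* (3) *in terms of $L_k>0$ and $\sigma_k$.*

(iii) *$V_0<\infty$, and a policy $x^*$ satisfies $U_k[x^*]=V_k[x^*]$ almost surely for $0\le k<S$.*

(iv) *$G$ is a distribution of $z$, not necessarily with independent stages, such that $\chi^2(G|F)<\infty$ and $E_G\varphi[x^*]<\infty$.*

*Then, for $0\le t<1$, every policy $x$ with $E_{F_t}\varphi[x]\le E_{F_t}\varphi[x^*]$ satisfies*

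$$E_F\varphi[x]-E_F\varphi[x^*]\le\Big(\frac t{1-t}\Big)^2\chi^2(G|F)\sum_{k=1}^SK_k.$$

**Proof.** For every policy $x'$,

$$V_0\le E_FU_0[x']\le\dots\le E_FU_{S-1}[x']=E_F\varphi[x'], \tag{19}$$

with equalities for $x'=x^*$. Put $r=E_F\varphi[x]-V_0$, which is finite because $t<1$. Telescoping gives

$$\varphi[x]-\varphi[x^*]=R+\sum_{k=1}^Sm_k,$$

where

$$R=\sum_{k=0}^{S-1}(U_k[x]-V_k[x]),\qquad m_k=(V_k[x]-V_k[x^*])-(U_{k-1}[x]-U_{k-1}[x^*]).$$

This holds almost surely under $F$, and hence under $G$. We have $R\ge0$. Under $F$ the $m_k$ are martingale differences, so $E_FR=r$.

Put $x^s=(1-s)x^*+sx$ and fix $z_1,\dots,z_{k-1}$. Almost surely, $V_k[x^s]$ as a function of $(s,z_k)\in[0,1]\times\mathcal Z_k$ satisfies (A). Apply (7) to it, take expectations and use (19). For $0<s<1$ this gives

$$E_Fm_k^2\le K_k\,\frac{(1-s)E_FU_{k-1}[x^*]+sE_FU_{k-1}[x]-E_FU_{k-1}[x^s]}{s(1-s)}\le\frac{K_kr}{1-s}.$$

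Let $s\to0$. By orthogonality, $m=\sum_km_k$ satisfies $E_Fm^2\le r\sum_kK_k$. Finally,

$$0\ge E_{F_t}(R+m)\ge(1-t)r+tE_Gm\ge(1-t)r-t\Big(\chi^2(G|F)\,r\sum_kK_k\Big)^{1/2},$$

which is the assertion. ∎

Neither of the two basic assumptions can simply be omitted. Take $\mathcal X=[-1,1]$ and $c=0$. If $\varphi=|x-z|$ and $F$ has two equal atoms at $\pm1$, the objective is constant although cost differences are random. The same happens if $F$ is standard normal and $\varphi=xz$, which is not jointly convex. In both cases (5) fails for every $K$. In particular, random costs and random technology matrices are outside the scope of the results.

Log-concavity can be relaxed to some extent. Suppose that $F'$ has a density with respect to a log-concave $F$ lying between positive constants $b_1$ and $b_2$. Then $\operatorname{var}_{F'}d\le b_2\operatorname{var}_Fd$ and $E_{F'}j\ge b_1E_Fj$. Hence (5), (6), Theorem 2 and Theorem 3(a) hold for $F'$ with the constant $Kb_2/b_1$.

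Finally, for $\mathcal X=\mathbb R^n$ and nonsingular $\Sigma$ one always has $\kappa^2\ge n$, so Theorem 2 then concerns levels $t<1/(n+1)$. By Example 2, no bound in terms of $K$ and $\kappa$ alone can have a larger range in general. Particular programs may tolerate much more contamination, and their maximal bias beyond $t^*$ is not determined here.
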